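# Idle Machines Are Not Free: A Superlinear Communication Lower Bound for Distributed Lasso and Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse solvers save time by skipping updates that would change nothing. Johnson & Guestrin (2017) suggested that the same idea could save communication. We prove a limit on such savings that applies to every algorithm. Suppose the features of a Lasso problem with $n$ examples are divided among $N$ machines, each linked to a coordinator by a private channel, where $n\le N\le \exp(n^{1/10})$. Then every randomized protocol that reaches inverse-polynomial accuracy needs $\Omega(Nn^{6/5}/(\log N)^{1/5})$ bits in the worst case. This holds even if each machine has only $O(n)$ features with $O(\log n)$-bit entries. The same bound holds for linear programming and for finding a linear separator in dimension $n$. To our knowledge, earlier lower bounds for large $N$ were only linear in $n$ per machine. In particular, none of these problems can be solved with $\tilde O(Nn)+\mathrm{poly}(n)$ bits, although well-conditioned least squares can.

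## 1. Introduction

When a sparse problem is spread over many machines, most machines contribute nothing to the answer. A Lasso problem with $n$ examples has a solution with at most $n$ nonzero weights. If its features are stored on $N\gg n$ machines, nearly every machine is *idle*: all of its weights are zero in this solution.

StingyCD (Johnson & Guestrin, 2017) suggests a way to exploit this. The algorithm stores a reference residual, refreshes it occasionally, and uses it to skip updates in between. Its authors closed by proposing such "stingy updates" as a means of reducing communication in distributed optimization.

The natural target is for an idle machine to receive only a polylogarithmic number of reference vectors. The total cost would then be $\tilde O(Nn)$ bits, plus $\mathrm{poly}(n)$ for the machines that matter. A duality gap can be evaluated within this budget. The budget also suffices to solve well-conditioned least squares to high accuracy (Ghadiri et al., 2024).

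In this work, we show that the target cannot be met. Over private channels, and for $n\le N\le\exp(n^{1/10})$, an accurate Lasso solver must in the worst case spend about $n^{6/5}$ bits on the average machine. We place no restriction on local computation, on the number of rounds, or on the contents of messages. The result extends to linear programming, where the published bounds per machine were linear in $n$ from below and, for well-conditioned programs, about $n^{3/2}$ from above.

Our instance hides a chain of about $n^{1/5}$ important machines. Finding one link reveals which question to ask next, and putting that question to a machine costs $\Omega(n)$ bits. The difficulty is that a protocol can prepare for future questions, much as StingyCD does with its reference. We control all such preparation by adding a little Gaussian noise to the inputs. The noise gives every transcript a limited budget of Fisher information, which must be shared among all the questions that might come next.

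## 2. A lower bound for nonnegative Lasso

We first consider the problem

$$
\underset{\mathbf x\ge 0}{\text{minimize}}\quad f(\mathbf x):=\tfrac12\|\mathbf{Ax}-\mathbf b\|^2+\lambda\langle \mathbf 1,\mathbf x\rangle, \tag{P}
$$

where $\mathbf A$ has $n$ rows. We treat other objectives in §4. Throughout, $n$ is sufficiently large, and $C$ denotes an absolute constant that may change between occurrences.

### 2.1. The coordinator model

The columns of $\mathbf A$ are divided among $N$ machines. Everyone knows $\mathbf b$ and $\lambda$, and everyone shares a random string.

A protocol is a sequence of *exchanges*. In each, the coordinator selects a machine, sends it one bit, and receives one bit. A reply may depend on the machine's input, the random string, and the bits on that machine's own channel. The cost is the worst-case number of exchanges. Up to a constant factor and an additive $O(N)$, this is the number of bits in the usual asynchronous coordinator model.

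A protocol *solves (P) to accuracy $\epsilon$* if, with probability at least $2/3$, each machine ends with its own block of a feasible $\mathbf x$ such that $f(\mathbf x)\le\min f+\epsilon$.

### 2.2. Wasteful messages

Evaluating a candidate is cheap. Each machine uploads its contributions to $\mathbf{Ax}$ and $\langle\mathbf 1,\mathbf x\rangle$, downloads the residual, and reports its largest correlation with that residual. This gives a duality gap to inverse-polynomial precision with $O(Nn\log N)$ bits, when the entries have $O(\log n)$ bits.

Solving is also cheap once the machines that are not idle are known. If each holds $O(n)$ such columns, uploading all of their data takes $O(n^3\log n)$ bits. For $N\ge n^2$, both costs are $\tilde O(Nn)$. Our main theorem shows that finding these machines costs polynomially more.

### 2.3. Main result

**Theorem 2.1** (Communication needed for (P)). *Let $n\le N\le\exp(n^{1/10})$. Any protocol that solves (P) to accuracy $n^{-16}$ has cost*

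$$
\Omega\!\left(\frac{N\,n^{6/5}}{(\log N)^{1/5}}\right). \tag{1}
$$

*This holds even if $\lambda=1$, each machine has $O(n)$ columns, and all entries of $\mathbf A$ and $\mathbf b$ are rationals with $O(\log n)$ bits.*

We prove Theorem 2.1 in Appendix D. Taking $N$ to be a large power of $n$ rules out cost $\tilde O(Nn^{a})+\mathrm{poly}(n)$ for every $a<6/5$, whatever the polynomial.

## 3. Hiding a chain among idle machines

Let $D=\lfloor (n-1)/5\rfloor$. We set one machine aside and give its input to the coordinator, which can only help a protocol. Of the others, we use the largest possible multiple of $D$. From here on $N$ denotes this number, which changes (1) by at most a constant factor.

Let $\nu=2D+2$. Let $g$ be the largest multiple of 4 with $g\le\kappa\sqrt\nu$, and define

$$
\theta=\frac g\nu,\qquad T=\Big\lfloor c_0\Big(\frac D{\ln N}\Big)^{1/5}\Big\rfloor,\qquad \sigma=\frac{\theta}{1000\,T^{3/2}\sqrt{\ln N}} .
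$$

The positive constants $\kappa$ and $c_0$ are fixed in Appendices A and B. Note that $\theta=\Theta(D^{-1/2})$.

### 3.1. The input of one machine

Let $\bar{\mathbf U}$ and $\bar{\mathbf V}$ be $4D\times D$ matrices whose $2D$ columns form a uniformly random orthonormal family. Let $\mathbf G,\mathbf G'$ be independent standard Gaussian matrices of the same shape. We write $P_0$ for the law of

$$
\mathbf U=\bar{\mathbf U}+\sigma\mathbf G',\qquad \mathbf V=\bar{\mathbf V}+\sigma\mathbf G .
$$

For an *address* $q\in[D]$, the law $P_q$ differs in one respect. Before the noise is added, column $\bar{\mathbf u}_q$ is replaced by $\sqrt{1-\theta^2}\,\bar{\mathbf u}_q+\theta\bar{\mathbf v}_q$. The matrix $\mathbf V$ has the same distribution under all of these laws.

### 3.2. The chain problem

Give each machine $i$ a public label $p(i)\in[D]$, using each label equally often. Choose distinct machines $I_1,\dots,I_T$ uniformly at random, and put

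$$
q_1=1,\qquad q_{t+1}=p(I_t).
$$

The coordinator receives $\mathbf V$, drawn independently of the chain. Given $\mathbf V$ and the chain, the machines receive independent matrices $\mathbf U_i$. The law of $\mathbf U_i$ is $P_{q_t}(\cdot\mid\mathbf V)$ if $i=I_t$, and $P_0(\cdot\mid\mathbf V)$ otherwise. In particular, each machine has its own hidden $\bar{\mathbf V}_i$, drawn afresh given $\mathbf V$.

**Theorem 3.1** (Following the chain is expensive). *There is a constant $c>0$ with the following property. If a protocol has cost at most $cNDT$ and its coordinator outputs a list of $4T$ addresses, then the list contains $q_{T+1}$ with probability at most $1/4$.*

The proof is in Appendix B.

### 3.3. Why preparation does not help

Theorem 3.1 rests on a statement about two parties. Alice holds $\mathbf U$, Bob holds $\mathbf V$, and both may use private coins. They run a first stage that does not depend on $q$, followed by a second stage that may depend on $q$. Bob's *view* consists of his input, his coins and the transcript. We write $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

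**Theorem 3.2** (Preparation is shared among addresses). *Suppose that under $P_0$ the two stages use $\ell$ and $\ell_q$ bits in expectation, and that they never use more than $e^{D/10}$ bits in total. There are numbers $\iota_q\ge0$, determined by the first stage, such that $\sum_q\iota_q\le \ell/(D\sigma^2)$ and, for every $q$, the laws of Bob's view under $P_0$ and $P_q$ satisfy*

$$
\mathrm{Hel}^2\le\frac CD\,(\iota_q+\ell_q+\ln D).
$$

We prove this result in Appendix A. It explains the exponent in (1). With $\ell\approx DT$, preparation contributes $O(T^4\ln N/D)$ at a random address. The sum over all $T$ links is small as long as $T^5\ln N\ll D$.

### 3.4. From the chain to a polytope

Let $\tilde{\mathbf V}$ and $\tilde{\mathbf U}_i$ be the inputs with entries clipped to $[-2,2]$ and rounded to multiples of $D^{-5}$. Let $\tilde{\mathbf u}_{ij}$ be column $j$ of $\tilde{\mathbf U}_i$. Define $\mathcal K$ as the set of $\mathbf y=(\mathbf w,\mathbf z)\in\mathbb R^{4D}\times\mathbb R^D$ that satisfy

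$$
\mathbf z\ge-\tfrac1D\mathbf 1,\qquad \langle\mathbf 1,\mathbf z\rangle\le T+1,\qquad \|\mathbf w-\tilde{\mathbf V}\mathbf z\|_\infty\le D^{-5}, \tag{2}
$$

$$
\tfrac1\theta\langle\tilde{\mathbf u}_{ij},\mathbf w\rangle-z_{p(i)}\le\tfrac1{10T}\qquad(i\in[N],\ j\in[D]). \tag{3}
$$

The coordinator knows (2), and machine $i$ knows its part of (3). Every constraint holds strictly at the origin. After scaling, $\mathcal K=\{\mathbf y:\langle\mathbf c_k,\mathbf y\rangle\le1\text{ for all }k\}$, where each $\mathbf c_k$ has $O(\log n)$-bit entries and norm at most $D^6$.

For $(i,j)=(I_t,q_t)$, constraint (3) says roughly that $z_{q_t}\le z_{q_{t+1}}$. A large value of $z_1$ must therefore travel along the whole chain.

**Theorem 3.3** (The polytope reveals the chain). *With probability $1-o(1)$, both of the following hold.*

- *$\mathcal K$ lies in the ball of radius $D$ about the origin and contains a point $\mathbf y^\star$ with $z_1^\star=1$.*
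- *If $(\mathbf w,\mathbf z)\in1.1\mathcal K$ and $z_1\ge0.9$, then $q_{T+1}$ indexes one of the $4T$ largest entries of $\mathbf z$, however ties are broken.*

Appendix C contains the proof.

## 4. Extending the bound to other objectives

The same polytope gives lower bounds for three more problems.

### 4.1. General Lasso problems

The task is to minimize $\frac12\|\mathbf{Ax}-\mathbf b\|^2+\|\mathbf x\|_1$ to accuracy $n^{-16}$, with the conventions of §2.1.

### 4.2. Linear programs

The constraints of a polytope $\mathcal P=\{\mathbf y\in\mathbb R^n:\langle\mathbf c_k,\mathbf y\rangle\le1\}$ are divided among the machines. The polytope is promised to lie between the balls of radii $n^{-6}$ and $n$ about the origin. Given a public unit vector $\mathbf e$, the coordinator must find $\mathbf y\in1.1\mathcal P$ with $\langle\mathbf e,\mathbf y\rangle\ge\max_{\mathcal P}\langle\mathbf e,\cdot\rangle-0.1$.

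### 4.3. Linear support vector machines

Labeled examples in $\mathbb R^n$ are divided among the machines. They are promised to be separable through the origin with normalized margin at least $n^{-8}$. The coordinator must find any hyperplane through the origin that strictly separates them.

**Theorem 4.1** (Other objectives). *For $n\le N\le\exp(n^{1/10})$, solving any of the tasks in §4.1–4.3 with probability $2/3$ has cost (1). This holds even if each machine has $O(n)$ vectors with $O(\log n)$-bit entries.*

We prove Theorem 4.1 together with Theorem 2.1 in Appendix D.

## 5. Related work

Our result is related to earlier work on communication in optimization and to several lower bound techniques.

### 5.1. Communication in optimization

Tsitsiklis & Luo (1987) began the study of the bit complexity of convex optimization. For many machines, Vempala et al. (2020) gave an $\tilde O(Nn^2)$ protocol for convex programs.

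The closest work is by Ghadiri et al. (2024). For $L$-bit inputs with polynomially bounded conditioning, they solve least squares with $\tilde O(NnL+n^2L)$ bits and linear programs with $\tilde O(Nn^{3/2}L+n^2L)$ bits. They also prove an $\Omega(NnL)$ lower bound for linear feasibility under a restriction on rounds.

In these papers, and in Alistarh & Korhonen (2020), the part of the lower bound that grows with $N$ is linear in the dimension up to precision factors. Bounds of order $n^2$ are known for a few machines, but they become negligible per machine as $N$ grows.

Skipping rules such as LAG (Chen et al., 2018) save messages under additional assumptions on the data. Theorem 2.1 applies to any such rule implemented in the model of §2.1, whether its skips are safe or only probably correct.

### 5.2. Lower bound techniques

Chains that must be uncovered in order are classical in oracle complexity (Nemirovski & Yudin, 1983). Carmon et al. (2021) hide the links of a chain among many component functions. Those arguments rely on the form of an oracle's answers, which a machine need not respect.

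For a single test, we use a smoothness theorem of Rao & Yehudayoff (2022), which strengthens the gap-Hamming lower bound of Chakrabarti & Regev (2012). Converting rectangle bounds into information bounds is an established idea (Kerenidis et al., 2015). So is reducing many parties to two by isolating a random machine (Phillips et al., 2012).

The bound on the Fisher information of a short message is of the kind proved by Barnes et al. (2020). Log-Sobolev inequalities have been used before to pass from Fisher information to mutual information (Aras et al., 2019). Our additions are the use of input noise to control preparation on correlated inputs, the sequential argument of Appendix B, and the embedding into a polytope.

## 6. Discussion

We showed that, for accurate Lasso and linear programming over private channels, idle machines cannot be dismissed with a polylogarithmic number of vectors each. On our instances, a method whose traffic consists of $O(n\log N)$-bit vectors must exchange $\tilde\Omega(n^{1/5})$ of them with the average machine.

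The result concerns the worst case, and the proof does not apply when broadcasting is free. The Lasso bound also requires inverse-polynomial accuracy. We do not claim that the exponent $6/5$ is optimal. Determining the true exponent, now known to exceed one, is the natural next question.

## Appendix A. Proof of Theorem 3.2

Information is measured in nats. We use two published results.

**Smoothness** (Rao & Yehudayoff, 2022). There is a constant $C_1\ge1$ with the following property. Let $\mathbf x,\mathbf y$ be independent and uniform on sets $S,S'\subseteq\{\pm1\}^\nu$ with $|S||S'|\ge2^{1.01\nu}$. Then for every $k$,

$$
\big|\Pr[\langle\mathbf x,\mathbf y\rangle=k]-\Pr[\langle\mathbf x,\mathbf y\rangle=k+4]\big|\le C_1/\nu .
$$

**Log-Sobolev inequality** (see Meckes, 2019, Chapter 5). For Haar measure on $SO(\nu)$ with the Hilbert–Schmidt metric, every smooth $\phi>0$ satisfies

$$
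\mathbb E[\phi\ln \phi]-\mathbb E\phi\,\ln\mathbb E\phi\le (C/\nu)\,\mathbb E\big[\|\nabla \phi\|^2/\phi\big].
$$

We set $\kappa=1/(4C_1)$.

### A.1. One test requires linear information

**Lemma A.1.** *Let $\Pi$ be a transcript of at most $e^{\nu/10}$ bits. Suppose its law, given any unit vectors $\mathbf u,\mathbf v\in\mathbb R^\nu$, has the form $\alpha_\pi(\mathbf u)\beta_\pi(\mathbf v)$ with both factors in $[0,1]$. Let $\Gamma_0$ and $\Gamma_\theta$ be the laws of $\Pi$ for a rotation-invariant pair with inner product $0$ and $\theta$, respectively. Let $\mathcal I$ be the mutual information between $\Pi$ and the pair in the first case. Then*

$$
\mathrm{Hel}^2(\Gamma_0,\Gamma_\theta)\le400(\mathcal I+1)/\nu .
$$

*Proof.* Put $r=\lfloor\nu/(200(\mathcal I+1))\rfloor$. The claim is trivial if $r=0$, so assume $r\ge1$.

Let $\mu$ be uniform on pairs $(\mathbf x,\mathbf y)$ of sign vectors. Let $\mu_k$ be $\mu$ conditioned on $\langle\mathbf x,\mathbf y\rangle=k$. Since $\nu$ is even, the most likely inner product is zero, and it has probability at least $1/\sqrt{2\nu}$. Call a rectangle $\mathcal R=S\times S'$ *large* if $\mu(\mathcal R)\ge2^{-0.99\nu}$. Applying smoothness $g/4$ times shows that every large rectangle satisfies

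$$
\mu_0(\mathcal R)-\mu_g(\mathcal R)\le \mu(\mathcal R)\sqrt{2\nu}\,\frac{gC_1}{4\nu}\le\frac{\mu(\mathcal R)}{10}. \tag{4}
$$

Draw independent Haar rotations $O=(O_1,\dots,O_r)$. Generate an independent transcript from each pair $(O_j\mathbf x,O_j\mathbf y)/\sqrt\nu$. The resulting tuple has law $\Gamma_0^{\otimes r}$ under $\mu_0$ and law $\Gamma_\theta^{\otimes r}$ under $\mu_g$. Under $\mu_0$, its mutual information with $(\mathbf x,\mathbf y,O)$ is $r\mathcal I$. Its information about $(\mathbf x,\mathbf y)$ given $O$ is therefore at most $\nu/200$.

Given $O$, the law of the tuple again has product form, which we also write as $\alpha_\pi(\mathbf x)\beta_\pi(\mathbf y)$. Let $w_\pi$ be the probability of $\pi$ under $\mu_0$ given $O$, and let

$$
Z=\ln\big(\alpha_\pi(\mathbf x)\beta_\pi(\mathbf y)/w_\pi\big).
$$

Under $\mu_0$ we have $\mathbb EZ\le\nu/200$ and $\Pr[Z<-a]\le e^{-a}$. Hence $\mathbb E\max(Z,0)\le\nu/200+1$, and $\Pr[Z>\nu/10]\le1/20+o(1)$.

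Now append a point $(s,t)$ drawn uniformly from $[0,\alpha_\pi(\mathbf x)]\times[0,\beta_\pi(\mathbf y)]$. Define the rectangle

$$
\mathcal R_{\pi,s,t}=\{\alpha_\pi\ge s\}\times\{\beta_\pi\ge t\}.
$$

Given $O$, and under any input law $\mu'$, the triple $(\pi,s,t)$ has density $\mu'(\mathcal R_{\pi,s,t})$ with respect to counting measure times Lebesgue measure on $[0,1]^2$.

If $Z\le\nu/10$, then $st\le e^{\nu/10}w_\pi$. This part of the unit square has area at most $e^{\nu/10}w_\pi(1+\ln(1/w_\pi))$. Summing over $\pi$ and bounding entropy by length, the $\mu_0$-probability that $Z\le\nu/10$ and the rectangle is not large is at most

$$
\sqrt{2\nu}\;2^{-0.99\nu}\,e^{\nu/10}\,(1+re^{\nu/10})=o(1).
$$

The rectangle is thus large except with probability $1/20+o(1)$. The densities $\mu(\mathcal R_{\pi,s,t})$ integrate to one, so (4) gives

$$
\mathrm{TV}(\Gamma_0^{\otimes r},\Gamma_\theta^{\otimes r})\le\tfrac1{20}+\tfrac1{10}+o(1)\le\tfrac12 .
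$$

It follows that $(1-\mathrm{Hel}^2(\Gamma_0,\Gamma_\theta))^r\ge1/2$. Therefore $\mathrm{Hel}^2(\Gamma_0,\Gamma_\theta)\le1/r\le400(\mathcal I+1)/\nu$. ∎

### A.2. The budget of the first stage

Let $\Pi_1$ be the first-stage transcript, and put $\mathbf W=[\bar{\mathbf U},\bar{\mathbf V}]$. For every matrix $\mathbf W$, the probability of transcript $\pi$ is

$$
p_\pi(\mathbf W)=\mathbb E\,F_\pi(\mathbf W+\sigma\mathbf E),
$$

where $\mathbf E$ is standard Gaussian and $0\le F_\pi\le1$. Each $p_\pi$ is smooth and is either positive everywhere or identically zero. We discard those of the second kind.

Differentiating the Gaussian density gives $\nabla p_\pi=p_\pi\mathbf m_\pi/\sigma$, where $\mathbf m_\pi=\mathbb E[\mathbf E\mid\pi,\mathbf W]$. By Jensen's inequality,

$$
e^{\|\mathbf m_\pi\|^2}\le\mathbb E\big[e^{\langle\mathbf m_\pi,\mathbf E\rangle}\mid\pi,\mathbf W\big]\le e^{\|\mathbf m_\pi\|^2/2}/p_\pi .
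$$

Thus $\|\mathbf m_\pi\|^2\le2\ln(1/p_\pi)$. Transcripts are prefix-free, so their entropy is at most their expected length. Averaging over $\mathbf W$ under $P_0$ gives

$$
\mathbb E\sum_\pi\frac{\|\nabla p_\pi\|^2}{p_\pi}\le\frac{2\ell}{\sigma^2}. \tag{5}
$$

Let $\mathbf W_{-q}$ consist of all columns except $\bar{\mathbf u}_q$ and $\bar{\mathbf v}_q$. Its orthogonal complement has dimension $\nu$. Given $\mathbf W_{-q}$, the omitted pair is distributed as two columns of a Haar rotation of that complement. Write $\nabla_q$ for the gradient in these two columns. Applying the log-Sobolev inequality to each $p_\pi$ and summing gives

$$
I(\Pi_1;\bar{\mathbf u}_q,\bar{\mathbf v}_q\mid\mathbf W_{-q})\le C\iota_q,\qquad \iota_q:=\frac1{2D}\,\mathbb E\sum_\pi\frac{\|\nabla_qp_\pi\|^2}{p_\pi}.
$$

By (5), $\sum_q\iota_q\le\ell/(D\sigma^2)$.

### A.3. Completing the proof

Fix $q$. Let $L$ be the likelihood ratio of Bob's view under $P_q$ relative to $P_0$. It exists because both input laws have positive densities.

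Divide $[D^{-2},D^2]$ into $O(D\ln D)$ intervals whose endpoints have ratio at most $1+1/D$. Add one cell for each tail. Let Bob finish by announcing the cell that contains $L$, which takes $O(\ln D)$ bits.

Each tail cell contributes at most $1/D$ to $\sum_{\text{cells}}\sqrt{P_0(\text{cell})P_q(\text{cell})}$. The other cells together contribute at most $(1+1/D)\,\mathbb E_{P_0}\sqrt L$. So $\mathrm{Hel}^2$ for the view exceeds $\mathrm{Hel}^2$ for the extended transcript by at most $3/D$.

Under $P_0$, the extended transcript carries at most $C(\iota_q+\ell_q+\ln D)$ information about the pair given $\mathbf W_{-q}$. Its law given the hidden matrices has product form, since the two parties' noise and coins are independent. The matrix $\mathbf W_{-q}$ has the same law under $P_0$ and $P_q$. Given $\mathbf W_{-q}$, the pair is rotation-invariant with inner product $0$ or $\theta$, respectively.

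We apply Lemma A.1 for each value of $\mathbf W_{-q}$ and average, using the joint convexity of $\mathrm{Hel}^2$. This proves the theorem. ∎

## Appendix B. Proof of Theorem 3.1

Let $\Delta=\lfloor c_1ND\rfloor$ for a small constant $c_1\le1$, and let $B=\lfloor T\Delta/2\rfloor$. By fixing coins and padding, it suffices to consider a deterministic protocol with exactly $B$ exchanges.

### B.1. Observations and phases

We first modify the coordinator so that likelihood ratios cannot jump far. In place of each reply, it sees $R$ copies of that reply, one at a time, each flipped independently with probability $1/4$. It acts on their majority. With a suitable odd $R=O(\ln N)$, the output changes with probability $o(1)$. Time now counts these *observations*, from $0$ to $RB$.

The history $\eta$ of a channel lists the bits sent on it and the observations made of it. For $q\in\{0\}\cup[D]$, let $P_q(\eta\mid\mathbf V)$ be the probability that a machine produces those observations when it is sent those bits and its input has law $P_q(\cdot\mid\mathbf V)$. Ratios of successive values define a conditional law for the next observation, which we call *rule $q$*. Each rule gives both outcomes probability at least $1/4$.

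Given $\mathbf V$ and the chain, the inputs are independent, so the probability of a run factors over the channels. Under the true law $Q$, machine $I_t$ therefore follows rule $q_t$, and machines outside the chain follow rule $0$.

Let $\mathcal F_s$ be generated by $\mathbf V$, the chain, and the first $s$ observations. With $\eta$ the history of machine $I_t$ at time $s$, define

$$
L_t(s)=\frac{P_{q_t}(\eta\mid\mathbf V)}{P_0(\eta\mid\mathbf V)}.
$$

One observation changes $L_t$ by a factor of at most 3.

Set $\tau_0=0$. Let $\tau_t$ be the first time $s\ge\tau_{t-1}$ at which $L_t(s)\ge2L_t(\tau_{t-1})$. We then say that *phase $t$ is completed*. If there is no such time, set $\tau_t=RB$.

For $0\le t\le T$, define a law $Q_t$ with the same distribution of $\mathbf V$ and the chain. For each $j\le t$, machine $I_j$ follows rule $0$ through time $\tau_{j-1}$ and rule $q_j$ afterward. All other machines always follow rule $0$. These laws have three properties.

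1. $Q_T$ and $Q_t$ agree on $\mathcal F_{\tau_t}$.
2. On $\mathcal F_{\tau_t}$, we have $dQ_t/dQ_{t-1}=L_t(\tau_t)/L_t(\tau_{t-1})\le6$.
3. Under $Q_t$, given $I_1,\dots,I_t$, the remaining links are independent of $\mathbf V$ and of all observations.

### B.2. The next link stays hidden

Let $\rho_t$ be the first time that $L_t$ leaves $(3/4,4/3)$, with $\rho_t=\infty$ if it never does.

**Lemma B.1.** *For an integer $k\ge0$, let $\zeta=\min\{\rho_t,\ \tau_{t-1}+Rk,\ RB\}$. Then*

$$
\mathbb E_{Q_{t-1}}\big(L_t(\zeta)-1\big)^2\le C\left(\frac k{ND}+\frac{T^4\ln N}D\right),
$$

*where $C$ does not depend on $c_0$ or $c_1$.*

*Proof.* Suppose $t\ge2$. Fix $I_1,\dots,I_{t-2}$ and $I_t=i$. We build a protocol of the kind described in §3.3. Alice plays machine $i$. Bob plays the coordinator, makes the noisy copies of Alice's replies, and generates all other observations from the rules.

In the first stage, they perform a complete run in which Bob uses the rules of $Q_{t-2}$. This requires neither $I_{t-1}$ nor $q_t$.

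In the second stage, for address $q$, Bob draws $I_{t-1}$ from its conditional law given the fixed links and $q_t=q$. Addresses of conditional probability zero can be ignored. He computes $\tau_{t-1}$ and *accepts* with probability

$$
\frac{L_{t-1}(\tau_{t-1})}{6\,L_{t-1}(\tau_{t-2})}.
$$

If he rejects, they stop. If he accepts, he uses $O(\ln N)$ bits to tell Alice how many of her exchanges preceded time $\tau_{t-1}$. They rewind to that time. They then continue until time $\min\{\tau_{t-1}+Rk,RB\}$, with Bob using fresh coins and the rules of $Q_{t-1}$.

For any fixed inputs of Alice and Bob, the ratio $L_{t-1}(\tau_{t-1})/L_{t-1}(\tau_{t-2})$ is the density that switches machine $I_{t-1}$ to rule $q_{t-1}$ during phase $t-1$. It has mean one, so Bob accepts with probability exactly $1/6$.

Condition on acceptance, and consider $\mathbf V$, $I_{t-1}$ and the run up to $\zeta$. Under $P_0$, they have law $Q_{t-1}$ conditioned on the fixed links and on $q_t=q$. Under $P_q$, they have density $L_t(\zeta)$ relative to that law. By data processing, $\mathrm{Hel}^2$ for Bob's view is at least $\frac1{12}\mathbb E(\sqrt{L_t(\zeta)}-1)^2$. Since $L_t(\zeta)\le4$, Theorem 3.2 bounds the conditional expectation of $(L_t(\zeta)-1)^2$ by

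$$
\frac CD(\iota_q+\ell_q+\ln D).
$$

It remains to average. Given the fixed links, each value of $q_t$ has probability at most $(N/D)/(N-T)\le2/D$. So $\iota_{q_t}$ has conditional mean at most $2\ell/(D^2\sigma^2)$.

By property 3, under both $Q_{t-2}$ and $Q_{t-1}$, machine $I_t$ is uniform among at least $N/2$ machines given the run and the links that determine it. Hence $\ell$ has mean $O(1+B/N)=O(DT)$, and $\ell_{q_t}$ has mean $O(\ln N+k/N)$. Finally, $T/(D\sigma^2)=O(T^4\ln N)$. This proves the bound.

For $t=1$, we omit the first stage and the acceptance step, so that $\iota_q=0$. The rest of the argument is unchanged. ∎

### B.3. The protocol fails under $Q_T$

Call phase $t$ *short* if it is completed with $\tau_t\le\tau_{t-1}+R\Delta$. Two numbers in $(3/4,4/3)$ have ratio less than 2. A short phase therefore forces $\rho_t\le\tau_t$, and so $|L_t(\zeta)-1|\ge1/4$ for $k=\Delta$. Properties 1 and 2 and Lemma B.1 give

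$$
Q_T(\text{phase }t\text{ is short})\le96\,C\,(c_1+c_0^5)\le0.01
$$

when $c_0$ and $c_1$ are small enough.

If phase $T$ is completed, then so is every earlier phase. Since $B\le T\Delta/2$, at least $T/2$ of them are short. By Markov's inequality, this has probability at most $0.02$.

If phase $T$ is not completed, then $\tau_T=RB$. By property 2, the probability that this happens and the list contains $q_{T+1}$ is at most $6\,Q_{T-1}(q_{T+1}\text{ is listed})$. By property 3, this is at most $6\cdot4T\cdot2/D=o(1)$.

Under $Q_T$, the list therefore misses $q_{T+1}$ with probability at least $0.97$.

### B.4. Returning to the true law

The laws $Q$ and $Q_T$ differ only in the rule that each $I_t$ follows through time $\tau_{t-1}$. Hence

$$
\frac{dQ}{dQ_T}=\prod_{t=1}^TL_t(\tau_{t-1}).
$$

Under $Q_T$, the processes $s\mapsto L_t(\min\{s,\tau_{t-1},\rho_t\})-1$ are bounded martingales that start at zero. At most one of them changes at each time, so their final values $M_t$ are orthogonal. Property 1 and Lemma B.1 with $k=0$ give

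$$
\mathbb E_{Q_T}\Big(\sum_tM_t\Big)^2=\sum_t\mathbb E_{Q_T}M_t^2\le\frac{CT^5\ln N}D\le10^{-4}
$$

when $c_0$ is small enough.

With $Q_T$-probability at least $0.98$, we thus have $|\sum_tM_t|\le0.1$ and $\sum_tM_t^2\le0.01$. On this event every $|M_t|\le0.1$. So $\rho_t>\tau_{t-1}$ for all $t$, and

$$
\frac{dQ}{dQ_T}=\prod_t(1+M_t)\ge\exp\Big(\sum_tM_t-\sum_tM_t^2\Big)\ge0.89 .
$$

Under $Q$, the list misses $q_{T+1}$ with probability at least $0.89\,(0.97-0.02)>0.84$. Removing the observation noise changes this by $o(1)$. Since $B=\Omega(NDT)$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3.3

Write $\bar{\mathbf U}_i,\bar{\mathbf V}_i,\mathbf G_i,\mathbf G_i'$ for the hidden matrices of machine $i$, with $\bar{\mathbf U}_i$ taken before any column is replaced. Marginally, $\mathbf G_i$ is standard Gaussian and independent of $\bar{\mathbf V}_i$. Standard Gaussian tail bounds and a union bound show that, with probability $1-o(1)$, for every $i$,

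$$
\|\mathbf G_i\|_{\rm op},\ \|\mathbf G_i'\|_{\rm op}\le4\sqrt D,\qquad \max_{j,k}|(\mathbf G_i^\top\bar{\mathbf V}_i)_{jk}|\le3\sqrt{\ln N}.
$$

On this event, $\|\mathbf V\|_{\rm op}\le2$ and every $\|\mathbf u_{ij}\|\le2$, so no entry is clipped.

Any point satisfying (2) has $\|\mathbf z\|_1\le T+3\le2T$, and hence $\|\mathbf y\|=O(T)\le D$. For such a point, rounding contributes little:

$$
\tfrac1\theta\big|\langle\tilde{\mathbf u}_{ij},\mathbf w\rangle-\langle\mathbf V^\top\mathbf u_{ij},\mathbf z\rangle\big|=O(TD^{-4})\le D^{-3}. \tag{6}
$$

**The noise terms.** Since $\bar{\mathbf V}_i^\top\bar{\mathbf U}_i=0$, we have

$$
\tfrac1\theta\mathbf V^\top\mathbf u_{ij}=
\begin{cases}
\mathbf e_{q_t}+\boldsymbol\beta_t+\boldsymbol\xi_{ij}&\text{if }(i,j)=(I_t,q_t),\\
\boldsymbol\xi_{ij}&\text{otherwise.}
\end{cases}
$$

Here $\boldsymbol\beta_t=\sigma\mathbf G_i^\top\bar{\mathbf v}_{ij}$, so $\|\boldsymbol\beta_t\|_\infty\le3\sigma\sqrt{\ln N}$. This is $o(T^{-2})$ because $\theta\sqrt T\to0$. The remaining term is

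$$
\boldsymbol\xi_{ij}=\tfrac\sigma\theta\big(\gamma_{ij}\,\mathbf G_i^\top\bar{\mathbf u}_{ij}+\mathbf V^\top\mathbf g'_{ij}\big),
$$

where $\gamma_{ij}=\sqrt{1-\theta^2}$ in the first case and $\gamma_{ij}=1$ in the second.

Condition on the chain, on $\mathbf V$ and on all $\bar{\mathbf V}_i$, with every $\|\mathbf G_i\|_{\rm op}\le4\sqrt D$. Then $\bar{\mathbf u}_{ij}$ is uniform on the unit sphere of a $3D$-dimensional space, and $\mathbf g'_{ij}$ is an independent Gaussian vector. For fixed $\mathbf z$, the variable $\langle\boldsymbol\xi_{ij},\mathbf z\rangle$ is therefore centered and sub-Gaussian, with variance proxy at most

$$
(\sigma/\theta)^2(\tfrac{16}3+4)\|\mathbf z\|^2\le10(\sigma/\theta)^2\|\mathbf z\|^2.
$$

These variables are independent across machines.

Let $\mathbf z^\star$ be the indicator vector of $\{q_1,\dots,q_{T+1}\}$. Each $\langle\boldsymbol\xi_{ij},\mathbf z^\star\rangle$, and each coordinate of $\sum_t\boldsymbol\xi_{I_tq_t}$, has variance proxy at most $20T(\sigma/\theta)^2$. Each exceeds $1/(20T)$ in absolute value with probability at most $2N^{-60}$. So with probability $1-o(1)$,

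$$
\max_{i,j}|\langle\boldsymbol\xi_{ij},\mathbf z^\star\rangle|\le\frac1{20T},\qquad\Big\|\sum_t\boldsymbol\xi_{I_tq_t}\Big\|_\infty\le\frac1{20T}. \tag{7}
$$

**The first claim.** The point $\mathbf y^\star=(\tilde{\mathbf V}\mathbf z^\star,\mathbf z^\star)$ satisfies (2). In each chain constraint, $z^\star_{q_t}$ cancels $z^\star_{q_{t+1}}$. By (6) and (7), every left side of (3) is at most $1/(20T)+o(1/T)$. Thus $\mathbf y^\star\in\mathcal K$.

**The second claim.** Divide the given point by $1.1$, so that it lies in $\mathcal K$ and has $z_1\ge0.81$. Add the $T$ chain constraints. Using (6), (7) and $\|\mathbf z\|_1\le2T$, we obtain

$$
z_{q_{T+1}}\ge z_1-\frac T{10T}-\frac{2T}{20T}-o(1)\ge\frac12 .
$$

At most $4T$ entries of $\mathbf z$ can be this large. ∎

## Appendix D. Proofs of Theorems 2.1 and 4.1

Call $\mathbf y=(\mathbf w,\mathbf z)$ *revealing* if $\mathbf y\in1.1\mathcal K$ and $z_1\ge0.9$. By Theorems 3.1 and 3.3, any protocol whose coordinator finds a revealing point with probability $2/3-o(1)$ has cost more than $cNDT$. This quantity has order (1).

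We reduce finding a revealing point to each task, assuming that the conclusions of Theorem 3.3 hold. On other inputs, we stop the protocol at its cost bound. Let $\mathbf e$ be the unit vector for coordinate $z_1$.

**Linear programs.** Use the polytope $\mathcal K$ and the objective $\mathbf e$, and confine any unused coordinates to $[-1,1]$. The promises of §4.2 hold, and the optimum is at least 1. Every valid answer gives a revealing point.

**Separators.** Use the positively labeled examples $(1,\mathbf 0)$, $(-0.9,\mathbf e)$ and $(1.1,-\mathbf c_k)$ for all $k$, padded with zeros. The vector $(1,\mathbf y^\star)$ has inner product at least $0.1$ with each. Its normalized margin is therefore at least $0.1/(2D\cdot2D^6)\ge n^{-8}$. If $(y_0,\mathbf y)$ is any strict separator, then $y_0>0$ and $\mathbf y/y_0$ is revealing.

**Lasso problems.** One instance serves for both versions. Put

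$$
\delta=D^{-7},\qquad\Lambda=100D^2,\qquad\Lambda_0=1+100\Lambda^2/\delta .
$$

Take $\lambda=1$ and $\mathbf b=(\Lambda_0,\Lambda\mathbf e)$. The columns of $\mathbf A$ are $(1,\mathbf 0)$ and $(1-\delta,\delta\mathbf c_k)$ for all $k$. We pad with zero rows to reach $n$.

We use two standard facts. First, the optimal residual $\mathbf r^\star$ is the projection of $\mathbf b$ onto $\{\mathbf r:\mathbf A^\top\mathbf r\le\mathbf 1\}$ for (P), and onto $\{\mathbf r:\|\mathbf A^\top\mathbf r\|_\infty\le1\}$ for the general Lasso. Second, any $\epsilon$-optimal weights have a residual within $\sqrt{2\epsilon}$ of $\mathbf r^\star$.

Both sets contain $(1,\mathbf y^\star)$, since $\langle\mathbf c_k,\mathbf y^\star\rangle\le1$ and $\delta|\langle\mathbf c_k,\mathbf y^\star\rangle|\le1$. Write $\mathbf r^\star=(r_0,\mathbf y)$. Then $r_0\le1$ and

$$
(\Lambda_0-r_0)^2+\|\mathbf y-\Lambda\mathbf e\|^2\le(\Lambda_0-1)^2+\|\mathbf y^\star-\Lambda\mathbf e\|^2 .
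$$

This inequality has two consequences. First, $\|\mathbf y-\Lambda\mathbf e\|\le\|\mathbf y^\star-\Lambda\mathbf e\|$, which gives $z_1\ge1-D^2/(2\Lambda)=0.995$. Second, $2(\Lambda_0-1)(1-r_0)\le\Lambda^2$, which gives $1-r_0\le\delta/200$. The constraint for column $k$ then yields

$$
\langle\mathbf c_k,\mathbf y\rangle\le1+(1-r_0)/\delta\le1.005 .
$$

Since $\|\mathbf c_k\|\le D^6$, every point within distance $D^{-7}$ of $\mathbf y$ is revealing.

Suppose the machines hold $n^{-16}$-optimal weights. Their residual is within $D^{-7}/2$ of $\mathbf r^\star$. Also $\|\mathbf x\|_1\le\frac12\|\mathbf b\|^2+1=\mathrm{poly}(n)$. Each machine can therefore send its contribution to $\mathbf{Ax}$, with error at most $D^{-8}/N$ per coordinate, in $O(n\log N)$ bits. The coordinator then knows a revealing point.

This last step costs $O(Nn\log N)$, which is $o(NDT)$ because $\ln N\le n^{1/10}$. The Lasso protocol itself must therefore have cost (1). ∎
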